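# An elementary proof of the approximation threshold for the Minimum Committee problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Committee Problem of Finite Sets (MCFS) is considered. Khachay proved that, unless NP ⊂ TIME(n^{O(log log n)}), it has no polynomial time algorithm with approximation ratio (1 − ε) ln(m − 1), where m is the number of sets and ε > 0. His proof rests on Feige's theorem on SET COVER, and hence on the PCP theorem and parallel repetition. We give a short direct reduction from the ordinary SUBSET SUM problem that needs no earlier inapproximability result. It also gives a stronger bound: there is δ > 0 such that, unless P = NP, no polynomial time algorithm has ratio O(m^δ).

**Key Words.** Computational complexity, Minimum Committee Problem, Subset Sum Problem, Hadamard matrix, hardness of approximation.

## Introduction

When a system of constraints has no solution, one may look for a list of points such that each constraint holds for most of the list. Such a list is called a committee. It serves as a model of majority decisions in voting theory, as a classifier in pattern recognition, and as a generalized solution in optimization [1, 2]. The Minimum Committee problem asks for the shortest list.

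The main theorem of Khachay's paper [1] is a logarithmic approximation threshold for this problem on finite sets. His reduction is short, but it only transfers a gap already established for SET COVER [3, 4]. The later results of [5, 6] can be substituted to obtain the ratio (1 − ε) ln(m − 1) under the assumption P ≠ NP. In either form, the difficulty lies in the theory of probabilistically checkable proofs (PCP) behind the cited theorem. We know of no earlier proof of the threshold by another route.

Here the gap is produced directly, in three short lemmas. We use only two outside facts: SUBSET SUM is NP-complete [7], and the k-th prime is O(k log k) (Chebyshev, see [8]).

The tools have predecessors. Reducing subset sums modulo primes is a standard algorithmic device, see [9], and Lin and Zheng [10] hash a vector sum problem to obtain a gap for parameterized SET COVER. Tables of integer weights with matching projections come from Dinur, Kindler, Raz and Safra [11]. Barto and Kozik [12] recover a global solution from short consistent lists without PCPs. Hadamard matrices are used to enlarge errors by Charikar, Newman and Nikolov [13] and by Hair and Sahai [14].

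The closest work in method is the recent direct reductions for lattice problems, due to OpenAI (see the account in [14]) and to Hair and Sahai [14, 15]. They obtain polynomial gaps from tables of polynomial evaluations, in which weights may cancel. Multiplicities in a committee are nonnegative. This allows us to replace the algebraic reconstruction and low-degree testing of those papers by one induction on partial sums.

## 1 Minimum Committee problem

Write N_m = {1, …, m}. For nonempty subsets D_1, …, D_m of a set X, consider the system

$$x\in D_j\qquad(j\in N_m).\tag{1}$$

A *committee* of (1) is a sequence (x^1, …, x^q) of points of X, with repetitions allowed, such that each D_j contains more than q/2 of its terms.

**The Minimum Committee of Finite Sets (MCFS) problem:**

> Given a finite set X and its subsets D_1, …, D_m, find a committee of (1) with the least number of elements.

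An *approximation algorithm with ratio r(m)* runs in polynomial time and, whenever a committee exists, returns one at most r(m) times as long as a shortest one.

It is convenient to work with linear systems. In Sections 1 and 2, a *solution* of a linear system always means a vector t of **nonnegative integers**. Its *weight* |t| is the sum of its coordinates. Inequalities between vectors are read coordinatewise.

**Lemma 1.** *Let B be a matrix with k rows and entries in {−1, 0, 1}, each row containing a 1. One can construct in polynomial time an MCFS instance with m = 2k such that:*

1. *if Bt > 0 has a solution of weight q, then there is a committee of 2q elements;*
2. *if there is a committee of q elements, then Bt > 0 has a solution of weight q.*

**Proof.** Let X consist of two points (v, +) and (v, −) for every column v of B. For every row j and sign τ, put

$$D_{j,\tau}=\{(v,\sigma):\ b_{jv}=1\}\ \cup\ \{(v,\tau):\ b_{jv}=0\}.$$

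Suppose a sequence contains the point (v, σ) exactly $t_v^\sigma$ times. The number of its terms inside $D_{j,\tau}$ minus the number outside is

$$\bigl(B(t^++t^-)\bigr)_j+\tau\sum_{v:\ b_{jv}=0}(t_v^+-t_v^-).$$

The sequence is a committee exactly when all these numbers are positive. For part 1, take $t^+=t^-=t$. For part 2, add the expressions for the two values of τ to obtain $B(t^++t^-)>0$. ∎

## 2 Minimum Committee of Finite Sets problem

### 2.1 Computational complexity

We start from the following NP-complete problem [7].

**The SUBSET SUM problem:**

> Given positive integers a_1, …, a_n and b in binary, is there I ⊆ N_n with $\sum_{i\in I}a_i=b$?

Fix an instance, and let L be the total number of its binary digits. Then n < L, and b and all subset sums are less than 2^L. Note that a nonzero integer of absolute value less than 2^L has fewer than L prime divisors.

We first obtain a gap for linear equations. Imagine λ tokens placed at 0. At step i, some of them move forward by a_i, and at the end all must stand at b. The equations record this process modulo many small primes and their pairwise products. When there are few tokens, most primes tell their positions apart, so the true process can be recovered from the records.

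**Lemma 2.** *One can construct in polynomial time a matrix A with entries in {−1, 0, 1} and a positive integer W such that:*

1. *if the answer to SUBSET SUM is 'Yes', then Ay = 0 has a solution of weight W;*
2. *if the answer is 'No', then every nonzero solution of Ay = 0 has weight greater than LW.*

**Proof.** Let Π consist of the first L⁴ primes. For S ⊆ Π, let $S^*$ consist of the members of S and the products of two distinct members of S. For polynomials in z, write $f\equiv_d g$ if f and g become equal when all exponents are reduced modulo d. This is congruence modulo $z^d-1$.

The coordinates of y are a number λ and the coefficients of polynomials $f_{i,d}$ and $g_{i,d}$ of degree less than d, for $i\in N_n$ and $d\in\Pi^*$. The coefficient of $z^s$ counts the tokens at position s modulo d that stay (in $f_{i,d}$) or move (in $g_{i,d}$) at step i. With the abbreviations

$$u_{0,d}=\lambda,\qquad u_{i,d}=f_{i,d}+z^{a_i}g_{i,d},$$

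the system Ay = 0 is

$$f_{i,d}+g_{i,d}\equiv_d u_{i-1,d}\qquad(i\in N_n,\ d\in\Pi^*),\tag{2}$$

$$g_{i,pp'}\equiv_p g_{i,p}\qquad(i\in N_n,\ p,p'\in\Pi,\ p\ne p'),\tag{3}$$

$$u_{n,p}\equiv_p\lambda z^b\qquad(p\in\Pi).\tag{4}$$

Each relation $\equiv_d$ here is a set of d homogeneous linear equations with coefficients in {−1, 0, 1}. Writing them down requires only the residues of a_i and b. All moduli are polynomially bounded in L by Chebyshev's estimate, so the construction takes polynomial time.

Setting z = 1 in (2) gives $f_{i,d}(1)+g_{i,d}(1)=\lambda$ for all i and d. Hence every solution has weight λW, where $W=1+n|\Pi^*|$.

**1.** Let $e_1a_1+\dots+e_na_n=b$ with $e_i\in\{0,1\}$, and put $s_i=\sum_{k<i}e_ka_k$. Then (2)–(4) hold for

$$\lambda=1,\qquad f_{i,d}=(1-e_i)\,z^{s_i\bmod d},\qquad g_{i,d}=e_i\,z^{s_i\bmod d}.$$

**2.** Take a solution with 1 ≤ λ ≤ L. We must show that b is a subset sum. For i = 0, …, n we construct a set $\Pi_i\subseteq\Pi$ of at least L⁴ − iL³ primes and a polynomial $U_i$ such that:

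- $U_i$ is a sum of λ monomials $z^s$, not necessarily distinct, where each s is a subset sum of a_1, …, a_i;
- $U_i\equiv_d u_{i,d}$ for all $d\in\Pi_i^*$.

Begin with $\Pi_0=\Pi$ and $U_0=\lambda$. To obtain $\Pi_i$, delete from $\Pi_{i-1}$ every prime that divides the difference of two distinct exponents of $U_{i-1}$. There are at most L² such differences, so at most L³ primes are deleted.

Let $d\in\Pi_i^*$. Distinct exponents of $U_{i-1}$ remain distinct modulo d. By (2), reducing them matches the terms of $U_{i-1}$ one-to-one with those of $f_{i,d}+g_{i,d}$ and preserves the coefficients. Since $f_{i,d}$ and $g_{i,d}$ have nonnegative coefficients, there is a **unique** integer polynomial $G_d$ such that

$$0\le G_d\le U_{i-1}\ \text{ coefficientwise},\qquad G_d\equiv_d g_{i,d}.$$

For distinct $p,p'\in\Pi_i$, relation (3) gives $G_{pp'}\equiv_p g_{i,pp'}\equiv_p g_{i,p}$. By uniqueness $G_{pp'}=G_p$, and likewise $G_{pp'}=G_{p'}$. So all the $G_d$ are equal to one polynomial G, and

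$$U_i=(U_{i-1}-G)+z^{a_i}G$$

has both required properties.

Finally, let s be an exponent of $U_n$. The coefficients of $U_n$ are nonnegative, so (4) forces s ≡ b (mod p) for all $p\in\Pi_n$. There are at least L⁴ − nL³ ≥ L such primes. Therefore b equals the subset sum s. ∎

Lemma 1 requires strict inequalities. An equation e = 0 can be relaxed to −w < e < w, but this permits small errors. We remove them by taking many copies of the system and testing orthogonal combinations of their errors.

**Lemma 3.** *One can construct in polynomial time a matrix B as in Lemma 1 and a positive integer T such that:*

1. *if the answer to SUBSET SUM is 'Yes', then Bt > 0 has a solution of weight 2T;*
2. *if the answer is 'No', then every solution of Bt > 0 has weight greater than LT/2.*

**Proof.** Take A and W from Lemma 2, and let M be the number of rows of A. Let R be the least power of two with R ≥ 2ML², and put T = RW. Let $H=(h_{sr})$ be Sylvester's Hadamard matrix of order R, the Kronecker power of $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Its entries are ±1, and $H^{\mathsf T}H=RI$.

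The vector t consists of R copies $y^1,\dots,y^R$ of the vector y and T further unknowns $w_1,\dots,w_T$. The system Bt > 0 is

$$|y^r|>0\qquad(r\in N_R),\tag{5}$$

$$w_k\pm\sum_{r=1}^R h_{sr}(Ay^r)_j>0\qquad(k\in N_T,\ s\in N_R,\ j\in N_M),\tag{6}$$

where both signs are taken. The copies have disjoint sets of unknowns, so all coefficients lie in {−1, 0, 1}. Each row contains a 1.

**1.** Let every $y^r$ be the solution of weight W from Lemma 2, and let every $w_k$ be 1. The total weight is RW + T = 2T.

**2.** Suppose that a solution has weight at most LT/2. Then $w_k\le L$ for some k. Fix j and consider the integer vector $e=((Ay^1)_j,\dots,(Ay^R)_j)$. By (6), every coordinate of He has absolute value at most L, so

$$R\|e\|_2^2=\|He\|_2^2\le RL^2.$$

Hence e has at most L² nonzero coordinates. Taking all j together, $Ay^r\ne0$ for at most ML² ≤ R/2 indices r. The other copies, at least R/2 in number, solve Ay = 0 and are nonzero by (5). By Lemma 2, their total weight exceeds (R/2)LW = LT/2, a contradiction. ∎

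### 2.2 Approximation threshold

**Theorem 1.** *There is δ > 0 such that, unless P = NP, the MCFS problem has no approximation algorithm with ratio O(m^δ).*

**Proof.** Apply Lemma 3 and then Lemma 1 to an instance of SUBSET SUM. This gives, in polynomial time, an MCFS instance with m ≤ L^c for an absolute constant c. If the answer is 'Yes', there is a committee of 4T elements. If it is 'No', there is no committee of at most LT/2 elements.

Put δ = 1/(2c), and suppose that an algorithm has ratio O(m^δ). On our instances this ratio is O(√L), which is at most L/8 once L exceeds some constant. Run the algorithm up to its polynomial time bound. For such L, it returns a committee of at most (L/8)·4T = LT/2 elements if and only if the answer is 'Yes'. This can be checked in polynomial time, and the finitely many shorter instances are solved directly. Thus P = NP. ∎

**Corollary 1** ([1, Theorems 6 and 7]). *Unless P = NP, the MCFS problem has no approximation algorithm with ratio ¼ log₂(m − 1), and none with ratio (1 − ε) ln(m − 1) for any ε > 0. In particular, an algorithm with the latter ratio would give NP ⊂ TIME(n^{O(log log n)}).*

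**Proof.** Both ratios are O(m^δ), and P ⊂ TIME(n^{O(log log n)}). ∎

**Remark 1.** Our instances have m ≥ R ≥ L. So both statements also hold for algorithms whose ratio is guaranteed only for sufficiently large m.

**Remark 2.** The construction has M = O(L¹⁷ log² L), W = O(L⁹) and R = O(L¹⁹ log² L). Hence m = 2(R + 2TRM) = O(L⁶⁴ log⁶ L). The proof needs only m^δ = o(L), so δ = 1/65 is admissible. We have not tried to optimize this value.

## 3 Minimum Committee of Linear Inequalities problem

The other case treated in [1] is the MCLE problem, in which X = ℚⁿ and each D_j is given by a strict homogeneous linear inequality. Its hardness proof is already elementary. For completeness we recall Khachay's reduction, with a shorter verification.

**Theorem 2** ([1]). *The MCLE problem is NP-hard.*

**Proof.** We use the NP-complete problem of graph 3-colorability [16]. For a nonempty graph (V, E) without isolated vertices, take the system

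$$x_v<0\quad(v\in V),\qquad x_u+x_v>0\quad(\{u,v\}\in E).$$

Given a 3-coloring, put $x_v^k=2$ if v has color k, and $x_v^k=-1$ otherwise. Then $(x^1,x^2,x^3)$ is a committee.

Conversely, take a committee with q ≤ 3 elements. Each inequality is violated by at most one element, and by none if q ≤ 2. For an edge {u, v}, every element violates one of the inequalities $x_u<0$, $x_v<0$ and $x_u+x_v>0$. Hence q = 3, and these three inequalities are violated by three different elements. Coloring each vertex v by the index of the element that violates $x_v<0$ gives a proper 3-coloring. ∎

## Conclusion

The approximation threshold for the MCFS problem follows from the NP-completeness of SUBSET SUM by elementary means. Residues modulo pairs of primes create a gap for linear equations, a Hadamard matrix carries it to strict inequalities, and doubling the ground set carries it to committees. Unless P = NP, this excludes every logarithmic ratio, and even the ratio O(m^{1/65}). The best exponent is not determined here.
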